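\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}

\begin{document}

\title{Optimal Sequential Screening of Cloud Demand:\\ A Proof from One Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of a seller who contracts with a multi-unit buyer when the buyer has only a forecast of their demand. Bergemann and Wang (2025) identify the optimal mechanism when forecasts are continuously distributed and ordered by stochastic dominance, and the dynamic virtual value is monotone. We give a short proof of their theorem under the same assumptions. The proof invokes no envelope theorem and does not characterize the incentive compatible mechanisms. Instead, it considers one deviation: the buyer imitates a type whose forecast ranks proportionally lower and whose demand shock is the same. The profit bound follows from the fact that this deviation does not pay, and a direct calculation shows that the proposed mechanism is feasible and attains the bound.

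\medskip\noindent\textsc{Keywords:} Sequential Screening, Information Rent, Virtual Value, Nonlinear Pricing, Cloud Computing

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

Customers of cloud providers often settle the terms of service well before they know how much computing they will need. \cite{bewa25} model this as a sequential screening problem, in which the buyer first reports a forecast and later reports a realized value. Their main theorem assumes that higher forecasts raise the value in the sense of stochastic dominance, and that the dynamic virtual value increases in both the forecast and the value. It concludes that the optimal quantity maximizes virtual surplus point by point. Their two-part tariffs and committed spend contracts are implementations of this mechanism.

The theorem makes two claims: the proposed mechanism is feasible, and no other does better. The first concerns one explicit mechanism and is a short calculation. The work lies in the second, which concerns all mechanisms. The usual argument derives an envelope formula for the second period, derives another for the first period, and integrates by parts once in each variable. A complete version must also justify differentiating under the expectation, and show that the buyer's expected utility is the integral of its derivative, for quantities that are not bounded in advance.

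This paper replaces those steps with one inequality. Rank the forecasts from the top, and fix $\lambda<1$. Let each buyer in the top fraction $\lambda$ imitate the buyer whose rank is $1/\lambda$ times their own. Together, the imitators reproduce the reports of the entire population. Their average payoff is therefore the average rent $R$, plus a gain $\Delta_\lambda$ from valuing the same quantities more highly. If they report truthfully, they average at most $R/\lambda$, because the remaining buyers have nonnegative rents. Hence
\[
R/\lambda\ \geq\ R+\Delta_\lambda .
\]
As $\lambda$ tends to one, this becomes the virtual surplus bound. The only objects we differentiate are the given distributions and their quantiles. We need no continuity or differentiability of the competing mechanism or of its indirect utility.

\subsection{Related Literature}

The result we prove is Theorem 1 of \cite{bewa25}, a multi-unit version of the sequential screening solution of \cite{coli00}. Both follow the envelope approach of \cite{myer81}, which \cite{past14} develop for general dynamic environments. \cite{yoon21} gives an elementary account along the same route. Our check of feasibility is the familiar monotonicity argument from these papers, and we claim no novelty for it.

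The ingredients of our upper bound have antecedents. Representing the value by an independent quantile shock, and letting a buyer who has lied go on to report the value that matches that shock, is due to \cite{essz07,essz17}. \cite{best15} use such consistent deviations in continuous time. These papers use the deviation to obtain an envelope formula. The reading of virtual value as marginal revenue in quantile space is from \cite{buro89}. The closest precedent for our averaging step is in \cite{brdu21}, who bound profit in a static common value auction by shifting reports of exponentially distributed signals down by a constant. Rescaling a rank is such a shift in the logarithm of the rank. Our contribution is to combine these devices, so that one deviation takes the place of both envelope formulas.

The argument is also in the spirit of the duality bounds for finite type spaces in \cite{cadw16} and \cite{lips18}, and of the study of one-directional incentive constraints in \cite{krst25}. We use no result from any of the papers above.

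\section{Model}\label{sec:model}

We adopt the environment of \cite{bewa25}. In period 0, a buyer privately learns a signal $\theta\in[\tl,\tu]$ with distribution $F$. In period 1, they privately learn a value $v\in[\vl,\vh]$ with conditional distribution $G(\cdot\mid\theta)$. A quantity $q\geq0$ and a transfer $t$ yield $vq^\alpha-t$ to the buyer and $t-cq$ to the seller, where $\alpha\in(0,1)$ and $c>0$.\footnote{The formula for the optimal quantity divides by $c$, so the original theorem also requires $c>0$. Section \ref{sec:ext} allows $\vh=\infty$.}

\begin{assumption}[Stochastic Dominance]\label{asu:fosd}\qquad\newline
For every $v$, $G(v\mid\theta)$ is weakly decreasing in $\theta$.
\end{assumption}

As the definition of the virtual value presupposes, $F$ has a positive density $f$, each $G(\cdot\mid\theta)$ has a density $g(\cdot\mid\theta)$, and each $G(v\mid\cdot)$ is the integral of its derivative.\footnote{\label{fn:smooth}No further smoothness is assumed. The last property is automatic if the derivative exists everywhere, since $G(v\mid\cdot)$ is monotone. We will also use that $G$ is jointly differentiable at almost every $(\theta,v)$. This is evident when $G$ is piecewise smooth. In general it follows from Assumption \ref{asu:fosd}, because a real function on a rectangle that is monotone in each variable is differentiable almost everywhere \citep{chcr87}.} Write $k(\theta,v):=-\partial G(v\mid\theta)/\partial\theta\geq0$. The \emph{dynamic virtual value} is the real-valued function
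\[
\varphi(\theta,v)=v-\frac{1-F(\theta)}{f(\theta)}\cdot\frac{k(\theta,v)}{g(v\mid\theta)} .
\]
To allow the support of $v$ to move with $\theta$, we read this definition with the denominators cleared:
\begin{equation}\label{eq:phi}
\big(v-\varphi(\theta,v)\big)f(\theta)\,g(v\mid\theta)=\big(1-F(\theta)\big)k(\theta,v)\quad\text{almost everywhere.}
\end{equation}
Off the support, $\varphi$ is any extension that satisfies the next assumption.

\begin{assumption}[Monotone Virtual Value]\label{asu:reg}\qquad\newline
On $[\tl,\tu]\times[\vl,\vh]$, $\varphi$ is weakly increasing in each argument.
\end{assumption}

A \emph{mechanism} is a pair of measurable functions $q(\theta,v)\geq0$ and $t(\theta,v)$. We abbreviate
\[
x:=q^\alpha,\qquad u(\theta,v):=v\,x(\theta,v)-t(\theta,v),\qquad U(\theta):=\E\big[u(\theta,v)\mid\theta\big].
\]
The mechanism is \emph{feasible} if, for all $\theta,\theta',v,v'$,
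\begin{align}
U(\theta')&\geq\E\big[u(\theta,v)\mid\theta'\big],\tag{IC0}\label{eq:IC0}\\
u(\theta,v')&\geq u(\theta,v)+(v'-v)\,x(\theta,v),\tag{IC1}\label{eq:IC1}\\
U(\theta)&\geq0.\tag{IR}\label{eq:IR}
\end{align}
The right side of \eqref{eq:IC0} is the payoff of signal $\theta'$ from reporting $\theta$. The right side of \eqref{eq:IC1} equals $v'x(\theta,v)-t(\theta,v)$, the payoff of value $v'$ from reporting $v$.

The seller chooses a feasible mechanism to maximize the expectation of $t-cq$, which is surplus less rent:
\begin{equation}\label{eq:profit}
\Pi=\E[vx-cq]-R,\qquad R:=\E\big[U(\theta)\big].
\end{equation}
Since $vq^\alpha-cq$ is bounded above and $R\geq0$, this is well defined in $[-\infty,\infty)$.

\section{Optimal Mechanism}

We begin with a lower bound on the rent in any feasible mechanism. We then show that the mechanism of \cite{bewa25} concedes exactly this rent.

\subsection{Rent from One Deviation}

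Let $p$ and $z$ be independent and uniform on $(0,1)$. We generate the signal and the value as
\[
\theta=\theta(p):=F^{-1}(1-p),\qquad v=V(p,z):=\min\big\{y\mid G(y\mid\theta(p))\geq z\big\}.
\]
Thus $p$ is the rank of the signal from the top, and $z$ is the demand shock. By Assumption \ref{asu:fosd}, $V$ is weakly decreasing in $p$. Differentiating the identity $G(V(p,z)\mid\theta(p))=z$ in $p$ gives $g\cdot\partial V/\partial p+k/f=0$. Since $p=1-F(\theta)$, \eqref{eq:phi} yields\footnote{The chain rule applies with probability one. Being monotone in $p$, $V$ has a derivative in $p$ almost everywhere. The pair $(\theta,v)$ has density $fg$, so it almost surely falls at a point where $F'=f>0$, $G$ is differentiable with $\partial G/\partial v=g>0$, and \eqref{eq:phi} holds.}
\begin{equation}\label{eq:mr}
-p\,\frac{\partial V(p,z)}{\partial p}=v-\varphi(\theta,v)\quad\text{almost surely.}
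\end{equation}

\begin{proposition}[Rent Bound]\label{prop:rent}\qquad\newline
Under Assumption \ref{asu:fosd}, every feasible mechanism satisfies $R\geq\E\big[(v-\varphi)x\big]$.
\end{proposition}

\begin{proof}
We may assume $R<\infty$. For $\lambda\in(0,1)$, let $\theta_\lambda:=\theta(\lambda p)$ and $v_\lambda:=V(\lambda p,z)\geq v$. Given $p$, the value $v_\lambda$ has distribution $G(\cdot\mid\theta_\lambda)$. The buyer $(\theta_\lambda,v_\lambda)$ could report $\theta$ and then $v$, so \eqref{eq:IC0} and \eqref{eq:IC1} give
\[
U(\theta_\lambda)\ \geq\ \E_z\big[u(\theta,v_\lambda)\big]\ \geq\ U(\theta)+\E_z\big[(v_\lambda-v)\,x(\theta,v)\big].
\]
Now average over $p$. The left side becomes $\frac1\lambda\int_0^\lambda U(\theta(p))\,dp$, which is at most $R/\lambda$ by \eqref{eq:IR}. Therefore $R/\lambda\geq R+\E[(v_\lambda-v)x]$, that is,
\begin{equation}\label{eq:key}
R\ \geq\ \lambda\,\E\left[\frac{v_\lambda-v}{1-\lambda}\,x(\theta,v)\right].
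\end{equation}
The integrand is nonnegative, and by \eqref{eq:mr} it converges almost surely to $(v-\varphi)x$ as $\lambda\uparrow1$. Fatou's lemma gives the claim.
\end{proof}

\subsection{Optimality of the Direct Mechanism}

The unique maximizer of $\varphi q^\alpha-cq$ over $q\geq0$ is
\begin{equation}\label{eq:q}
q^\ast(\theta,v)=\Big(\frac{\alpha}{c}\max\{\varphi(\theta,v),0\}\Big)^{\frac{1}{1-\alpha}} .
\end{equation}
With $x^\ast=(q^\ast)^\alpha$, the mechanism of \cite{bewa25} charges $t^\ast=vx^\ast-u^\ast$, where
\begin{align}
u^\ast(\theta,v)&=u^\ast(\theta,\vl)+\int_{\vl}^{v}x^\ast(\theta,y)\,dy,\label{eq:u}\\
U^\ast(\theta)&=\int_{\tl}^{\theta}\int_{\vl}^{\vh}x^\ast(s,y)\,k(s,y)\,dy\,ds.\label{eq:U}
\end{align}
For us these equations are only a definition: the constant $u^\ast(\theta,\vl)$ in \eqref{eq:u} is chosen so that $\E[u^\ast(\theta,v)\mid\theta]$ equals \eqref{eq:U}.

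\begin{theorem}[Optimal Direct Mechanism]\label{thm:main}\qquad\newline
In the model of Section \ref{sec:model}, under Assumptions \ref{asu:fosd} and \ref{asu:reg}, the mechanism \eqref{eq:q}--\eqref{eq:U} is feasible and maximizes profit among all feasible mechanisms.
\end{theorem}

\begin{proof}
By \eqref{eq:profit}, Proposition \ref{prop:rent}, and the choice of $q^\ast$, every feasible mechanism earns
\begin{equation}\label{eq:bound}
\Pi\ \leq\ \E[\varphi x-cq]\ \leq\ \E[\varphi x^\ast-cq^\ast].
\end{equation}
By Assumption \ref{asu:reg}, $x^\ast$ is bounded and weakly increasing in each argument. Averaging \eqref{eq:U} over $\theta$, Fubini's theorem and \eqref{eq:phi} give
\[
R^\ast=\int_{\tl}^{\tu}\int_{\vl}^{\vh}\big(1-F(s)\big)x^\ast(s,y)\,k(s,y)\,dy\,ds=\E\big[(v-\varphi)x^\ast\big],
\]
so $(q^\ast,t^\ast)$ attains the bound \eqref{eq:bound}.

It remains to check feasibility. \eqref{eq:IR} holds because $x^\ast k\geq0$. By \eqref{eq:u}, the slack in \eqref{eq:IC1} is
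\[
\int_v^{v'}\big[x^\ast(\theta,y)-x^\ast(\theta,v)\big]\,dy\ \geq\ 0 .
\]
Also by \eqref{eq:u}, $\E[u^\ast(\theta,v)\mid\theta']=u^\ast(\theta,\vl)+\int_{\vl}^{\vh}x^\ast(\theta,y)\big(1-G(y\mid\theta')\big)\,dy$. Since $G(y\mid\theta)-G(y\mid\theta')=\int_\theta^{\theta'}k(s,y)\,ds$, it follows that
\[
\E\big[u^\ast(\theta,v)\mid\theta'\big]-U^\ast(\theta)=\int_\theta^{\theta'}\int_{\vl}^{\vh}x^\ast(\theta,y)\,k(s,y)\,dy\,ds .
\]
Subtracting this from $U^\ast(\theta')-U^\ast(\theta)$, as given by \eqref{eq:U}, the slack in \eqref{eq:IC0} is
\[
\int_\theta^{\theta'}\int_{\vl}^{\vh}\big[x^\ast(s,y)-x^\ast(\theta,y)\big]k(s,y)\,dy\,ds\ \geq\ 0 .
\]
Both inequalities also hold when $v'<v$ or $\theta'<\theta$, since the bracket and the direction of integration change sign together.
\end{proof}

The two halves of the proof use different constraints. The profit bound needs only that the buyer does not gain from understating both reports, and it holds without Assumption \ref{asu:reg}. Monotonicity enters when we verify that the proposed mechanism deters all deviations. Because the pointwise maximizer is unique, \eqref{eq:bound} also shows that every optimal mechanism has $q=q^\ast$ almost surely.

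\begin{example}
In the running example of \cite{bewa25}, $\theta$ is uniform on $[1,2]$ and $v/\theta$ is independently uniform on $[\frac12,1]$. Then $\theta(p)=2-p$ and $V(p,z)=(2-p)(1+z)/2$, while $\varphi=2v(\theta-1)/\theta=(1-p)(1+z)$. For every $\lambda$,
\[
\frac{v_\lambda-v}{1-\lambda}=\frac{p(1+z)}{2}=v-\varphi ,
\]
so \eqref{eq:key} already reads $R\geq\lambda\E[(v-\varphi)x]$. With $c=1$ and $\alpha=\frac12$, the maximal profit is $\E[\varphi^2]/4=7/36$.
\end{example}

\section{Extensions}\label{sec:ext}

The same proof covers two variations of the model. Assumption \ref{asu:fosd} is maintained in both.

\subsection{Negative Virtual Values}

We used Assumption \ref{asu:reg} only to show that $x^\ast$ is bounded and monotone. It is therefore enough that $\max\{\varphi,0\}$ be weakly increasing in each argument. This matters when $v$ is the product of $\theta$ and an independent positive shock. There $\varphi$ is proportional to $v$, so it decreases in $v$ at signals for which it is negative.

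\subsection{Unbounded Values}

Suppose that $\vl\geq0$ and $\vh=\infty$, that $\E[v^{1/(1-\alpha)}\mid\tu]<\infty$, and that $\varphi(\theta,v)\leq v$ everywhere, including off the support. The bound on $v$ served only to keep expectations finite, and they remain so. Surplus is at most a constant times $v^{1/(1-\alpha)}$, which is integrable by Assumption \ref{asu:fosd}. Moreover, $x^\ast(\theta,y)$ is at most a constant times $y^{\alpha/(1-\alpha)}$, and $\int_{\tl}^{\tu}k(s,y)\,ds\leq1-G(y\mid\tu)$. The integrals over $[\vl,\vh]$ in \eqref{eq:U} and in the proof of Theorem \ref{thm:main} are thus bounded by a multiple of
\[
\int_{\vl}^{\infty}y^{\frac{\alpha}{1-\alpha}}\big(1-G(y\mid\tu)\big)\,dy<\infty .
\]
Under Assumption \ref{asu:reg}, the theorem then holds as stated.

\section{Conclusion}

When forecasts are ordered by stochastic dominance and the virtual value is monotone, the optimality of the Bergemann--Wang mechanism can be established without describing the set of feasible mechanisms. Any contract must deter a proportional understatement of the forecast's rank, and the rent needed to do so already accounts for the entire gap between value and virtual value.

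The argument does not identify the optimum when the virtual value is not monotone. The profit bound survives in that case, but the pointwise maximizer may fail to be feasible.

\end{document}
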